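# Optimizing the Marginal Likelihood of Structured Variable Selection for Every Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Type-II maximum likelihood selects variables by minimizing a non-convex loss over the prior precisions. Duan (2026) induced structured sparsity by constraining these precisions, and proved global convergence under an assumption that rules out bad stationary points. We ask what can be guaranteed with no such assumption and no condition on the design. We first show that the landscape need not be benign. For data generated from the model, $O(\log n)$ groups suffice to create a strict local minimum whose excess loss is of order $n$. We then show that the problem is nevertheless tractable. For every design and every convex set of prior variances of dimension $K$, a randomized algorithm finds in polynomial time a point whose excess loss is $O(K)$, up to logarithmic factors. When the noise variance $\sigma^2$ is known, its fitted values are within squared distance $O(\sigma^2K)$ of the oracle Bayes rule, again up to logarithmic factors, and no estimator can improve this order. The guarantee extends to any Gaussian variance components model observed once. The algorithm reads the data only through biased coins, and a correction to the score offsets the Fisher information that the coins reveal.

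## 1 Introduction

Predictors in a large regression often come in groups, layers or spatial bands. An empirical Bayes analysis learns how strongly to shrink each of these by maximizing the marginal likelihood. The benefit is real only if a good maximizer can be computed.

We consider the conjugate model
$$
y\mid\theta,\sigma^2\sim \mathrm N(X\theta,\sigma^2I_n),\qquad \theta\mid\sigma^2,D\sim \mathrm N(0,\sigma^2D^{-1}),\qquad \sigma^2\sim\mathrm{IG}(a_0,b_0), \tag{1}
$$
where $X\in\mathbb R^{n\times p}$ and $D=\operatorname{diag}(d_1,\dots,d_p)$. A large $d_j$ effectively removes predictor $j$ (Tipping, 2001). The marginal likelihood of $D$ is not log-concave and can have several modes (Wipf and Rao, 2004; Gross et al., 2012).

Duan (2026) restricts $D$ to a set $\mathcal D$ encoding groups, overlaps or orderings, and applies a difference-of-convex (DC) algorithm. That article argues that the global optimum is much easier to reach than non-convexity suggests. Its convergence theorem is conditional, however: assumption (A3) excludes the non-optimal stationary points at which the run could stop. Whether the optimum can be approached efficiently on an arbitrary design is left open.

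We answer this question for data generated from (1). The DC algorithm can be trapped far from the optimum (Theorem 1). A different algorithm reaches the optimum up to the statistical error, in polynomial time, for every $X$ (Theorems 2 and 3). It needs no rank, eigenvalue, incoherence or identifiability condition. Its error and running time depend only polylogarithmically on the range of the precisions. This matters for variable selection, where that range must be very large.

Three lines of work are close to ours. The first concerns the likelihood of linear covariance models (Anderson, 1973). Zwiernik et al. (2017) justify hill climbing when the number of independent replicates is about fourteen times the dimension. For Toeplitz models, Busbib and Wiesel (2025) show that the stationary point is unique when the sample covariance is close to the truth. Regression supplies one replicate, so its sample covariance has rank one and neither result applies.

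The second line obtains tractability from the design. Monotone shrinkage on an orthogonal design reduces to isotonic regression (Ma et al., 2015; Datta et al., 2025). Ignatiadis and Lolas (2020) treat a fixed number of groups under random-matrix asymptotics.

The third line gives oracle inequalities for choosing among linear smoothers (Arlot and Bach, 2009; Bellec and Yang, 2019). These allow any design, but a grid over $K$ penalties has size exponential in $K$. We know of no earlier polynomial-time method with error nearly linear in $K$ on every design.

## 2 Marginal likelihood and randomized optimization

### 2.1 Local minima under a group constraint

Integrating $\theta$ and $\sigma^2$ out of (1) gives the loss
$$
f(D)=-\log p(y\mid D)=\tfrac12\log|C_D|+\left(a_0+\tfrac n2\right)\log\left(b_0+\tfrac12y^\top C_D^{-1}y\right)+\text{const},
$$
where $C_D=I_n+XD^{-1}X^\top$. A *group constraint* requires $d_j$ to be constant on each of $K$ disjoint groups, with $a\le d_j\le b$. One might expect a correct model with few groups to have no poor local minimum. The first theorem shows otherwise.

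**Theorem 1.** *For each $m$ there is a design with $n=2^{m+1}$ and a group constraint $\mathcal D$ with $K=2m$, $a=1$ and $b=m2^m$ such that the following holds. Let $y$ follow (1) with $D=I_p$. With probability tending to one as $m\to\infty$, $f$ has a strict local minimum $D^\dagger$ on $\mathcal D$ with*
$$
f(D^\dagger)-\min_{\mathcal D}f\ge n/40 .
$$

*Remark.* The DC subproblem is strictly convex and has the same gradient as $f$ at the current point. A run started at $D^\dagger$ therefore never moves, and assumption (A3) of Duan (2026) fails for that run. The trap fits a tiny variance to one observation that is small by chance. Its depth is exponential in $K$.

### 2.2 Corrected random walk algorithm

We state the algorithm for a general variance components model. Let $V_0,V_1,\dots,V_q$ be known positive semidefinite $n\times n$ matrices with positive definite sum, and put
$$
\Sigma(\gamma)=V_0+\sum_{j=1}^q\gamma_jV_j,\qquad \bar V=\sum_{j=1}^qV_j,\qquad L(\gamma)=\log|\Sigma(\gamma)|+y^\top\Sigma(\gamma)^{-1}y .
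$$
The parameter lies in a closed convex set $\mathcal G\subseteq[1,\kappa]^q$, contained in a linear subspace $\mathcal L$ of dimension $K$. Write $\ell=\log(3n\kappa)$.

We need a self-concordant function $R$ on $\mathcal L$ and a number $\nu\ge K$ such that
$$
\mathcal G\subset\operatorname{dom}R\subseteq(0,\infty)^q,\qquad \max_{\mathcal G}R-\min_{\mathcal G}R\le\nu\ell. \tag{2}
$$
If $\mathcal L$ consists of the vectors that are constant on $K$ groups, take $R=-\sum_{k=1}^K\log\gamma_{(k)}$, where $\gamma_{(k)}$ is the value on group $k$. Then $\nu=K$.

For any other subspace, take the barrier of Lee and Sidford (2019) for the polytope $\mathcal L\cap(0,2\kappa)^q$. It is computable in polynomial time and has parameter $K\operatorname{polylog}(q)$. A barrier for this polytope varies over $\mathcal G$ by at most its parameter times $\log(2\kappa)$ (Nesterov and Nemirovskii, 1994, Proposition 2.3.2). So (2) holds with $\nu=K\operatorname{polylog}(q)$.

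Given an even number $N$ of iterations, set
$$
T=50\ell,\quad \alpha=\sqrt T,\quad \lambda=\frac\alpha{64},\quad \tau=256\alpha,\quad \eta=\frac TN,\quad \rho=\sqrt{\eta K\tau},\quad \varepsilon=\frac\rho\tau .
$$
The algorithm adds noise to the data and removes it gradually. Draw $w\sim\mathrm N(0,\bar V)$ once, and define
$$
e_t=\max\{0,\ n\kappa(1+\eta/24)^{-t}-1\},\qquad y_t=y+\sqrt{e_t}\,w,\qquad \Sigma_t(\gamma)=\Sigma(\gamma)+e_t\bar V .
$$
Let $h_t(\gamma)=-\log|\Sigma_t(\gamma)|+\alpha R(\gamma)$. This convex function has Bregman divergence
$$
\Phi_t(\gamma',\gamma)=h_t(\gamma')-h_t(\gamma)-\nabla h_t(\gamma)^\top(\gamma'-\gamma).
$$

Start at $\gamma^{(0)}=\arg\min_{\mathcal G}h_0$. At iteration $t=0,\dots,N-1$, write $\Sigma=\Sigma_t(\gamma^{(t)})$, and let $\langle\cdot,\cdot\rangle_t$ be the inner product on $\mathcal L$ given by $\nabla^2h_t(\gamma^{(t)})$.

1. Choose, by a fixed rule, a basis $u_1,\dots,u_K$ of $\mathcal L$ that is orthonormal for $\langle\cdot,\cdot\rangle_t$. Put $E_k=\Sigma^{-1/2}\big(\sum_ju_{kj}V_j\big)\Sigma^{-1/2}$.

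2. By fixed-point iteration from $W_k=E_k$, solve
$$
W_k=E_k+\lambda\sum_{l=1}^KW_lE_kW_l,\qquad k=1,\dots,K. \tag{3}
$$

3. With $r=\Sigma^{-1/2}y_t$, form the corrected scores $F_k=r^\top W_kr-\operatorname{tr}E_k$. Draw $k$ uniformly from $\{1,\dots,K\}$. Then draw $s\in\{-1,1\}$ with probability $\{1+s\sin(\varepsilon F_k)\}/2$.

4. Solve the convex problem
$$
\gamma^{(t+1)}=\arg\min_{\gamma\in\mathcal G}\left\{\Phi_t(\gamma,\gamma^{(t)})-\rho s\langle u_k,\gamma\rangle_t\right\}. \tag{4}
$$

The output is $\hat\gamma=\gamma^{(\hat t)}$, with $\hat t$ uniform on $\{N/2,\dots,N-1\}$. Lemma 1 in the appendix shows that the iteration in step 2 contracts by a factor of $16$.

### 2.3 The role of the correction

Suppose that $\gamma^\star$ generated the data. At iteration $t$, put
$$
B=\Sigma^{-1/2}\Sigma_t(\gamma^\star)\Sigma^{-1/2},\qquad A=B-I,\qquad z=B^{-1/2}r,
$$
and write $\chi(M)=z^\top Mz-\operatorname{tr}M$. Expand $\gamma^\star-\gamma^{(t)}=\sum_kc_ku_k$, so that $A=\sum_kc_kE_k$. By (3), the score in the direction of the truth is
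$$
\sum_kc_kF_k=\|Az\|^2+\chi(A)+\lambda J-\lambda\,r^\top Gr,\qquad J=\sum_kr^\top W_kBW_kr,\quad G=\sum_kW_k^2. \tag{5}
$$

The first term pulls the walk towards the truth. The second would have mean zero if the iterate were independent of the data. It is not independent, and Theorem 1 shows that the second term can overwhelm the first. No bound that is uniform over $\mathcal G$ can prevent this.

We instead control $\chi(A)$ by the Fisher information that the past signs carry about the standardized data. Each sign contributes an amount proportional to $J$. The algorithm cannot compute $J$, because $B$ is unknown. Equation (3) nevertheless makes the same quantity appear in (5) with a positive sign, so progress towards the truth offsets the information revealed. The cost is the last term of (5), which is essentially of order $\lambda K$.

### 2.4 Global near-optimality

Fix a reference point $\gamma^\star\in\mathcal G$. With $\Sigma^\star=\Sigma(\gamma^\star)$ and $\Sigma=\Sigma(\gamma)$, define
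$$
\Delta(\gamma)=\operatorname{tr}\big\{(\Sigma^\star-\Sigma)\Sigma^{-1}(\Sigma^\star-\Sigma)(\Sigma^\star+\Sigma)^{-1}\big\},\qquad
\mathcal R(\gamma)=\big\|\Sigma^{\star1/2}(\Sigma^{-1}-\Sigma^{\star-1})y\big\|^2. \tag{6}
$$
The first is an affine-invariant covariance error. The Kullback–Leibler divergence $\mathrm{KL}\{\mathrm N(0,\Sigma^\star)\,\|\,\mathrm N(0,\Sigma)\}$ is at most $3\ell\Delta(\gamma)$. The second controls prediction. The main theorem allows the true covariance to lie outside the model.

**Theorem 2.** *Let $y\sim\mathrm N(0,\Sigma^\circ)$ with $\Sigma^\circ\succ0$, and let $\gamma^\star\in\mathcal G$ satisfy*
$$
\mu:=\operatorname{tr}\big(\Sigma^{\star-1}\Sigma^\circ+\Sigma^{\circ-1}\Sigma^\star-2I\big)\le n .
$$
*There is a universal constant $C$ with the following property. If $\delta\in(0,1)$ and $N\ge C\{(n+\nu)\ell/\delta\}^9$, then with probability at least $1-\delta$ over the data and the algorithm,*
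$$
\Delta(\hat\gamma)+\mathcal R(\hat\gamma)\le\frac C\delta\big(\nu\sqrt\ell+\mu\big),\qquad
L(\hat\gamma)-\min_{\mathcal G}L\le\frac{C\ell}\delta\big(\nu\sqrt\ell+\mu\big).
$$

*Remark.* A correct model has $\mu=0$. In that case neither the bounds nor the number of iterations depend on the matrices $V_j$.

Each iteration consists of linear algebra and one convex program in $K$ variables. We describe these as exact, but inverse-polynomial accuracy is enough. An error of $\delta/N$ in each sign probability changes the law of the output by at most $\delta$ in total variation. The program (4) does not involve $y$, and an error of $1/N$ in the resulting inequality (9) adds only one to the final bound (13).

### 2.5 Consequences for structured sparsity

Return to (1). Let $\mathcal D\subseteq\{D:a\le d_j\le b\}$ with $a>0$. Suppose that the variance vectors $(1/d_1,\dots,1/d_p)$, $D\in\mathcal D$, form a closed convex set in a $K$-dimensional subspace.

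This covers the groups, overlapping groups and monotone constraints of Duan (2026), since equalities and orderings of precisions are also equalities and orderings of variances. In those examples $K$ is the number of groups, overlap regions or level sets, and $\nu=K$. In general $\nu=K\operatorname{polylog}(p)$. Write $\hat\theta(D)=(X^\top X+D)^{-1}X^\top y$ for the posterior mean, and $\ell_\delta=\log\{3nb/(a\delta)\}$.

**Theorem 3.** *Let $X$ be arbitrary, and let $y$ follow (1) with any $D^\star\in\mathcal D$.*

*(i) In a number of iterations polynomial in $n$, $\nu$, $\ell_\delta$ and $1/\delta$, the algorithm yields $\hat D\in\mathcal D$ such that, with probability at least $1-\delta$,*
$$
f(\hat D)-\min_{\mathcal D}f\le C\nu\,\ell_\delta^{3/2}/\delta,
$$
*where $C$ depends only on $a_0$.*

*(ii) If $\sigma^2$ is fixed and known, it yields, at the same cost, $\hat D\in\mathcal D$ such that, with probability at least $1-\delta$,*
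$$
\|X\hat\theta(\hat D)-X\hat\theta(D^\star)\|^2\le C\sigma^2\nu\sqrt{\ell_\delta}/\delta .
$$

*(iii) Let $X=I_K$, $\sigma^2=1$ and $\mathcal D=\{D:1\le d_j\le2\}$. For every estimator $\tilde\theta$ there is a $D^\star\in\mathcal D$ under which $\|\tilde\theta-\hat\theta(D^\star)\|^2\ge cK$ with probability at least $1-2e^{-cK}$. Here $c>0$ is universal.*

*Remark.* For groups and fixed $\delta$, part (ii) is within a factor of order $\sqrt{\ell_\delta}$ of what unlimited computation can achieve. On the design of Theorem 1, part (i) gives excess loss $O(\log^{5/2}n)$, against $n/40$ at the trap.

Theorem 2 also handles a smooth profile, such as shrinkage that grows with distance from a fault. Suppose that $\log d_j$ is a Lipschitz function of a score in $[0,1]$. Grouping the scores into $K$ equal bins gives $\mu=O(n/K^2)$. The choice $K\asymp n^{1/3}$ then gives $\Delta+\mathcal R=O(n^{1/3}\sqrt\ell)$ on every design.

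## 3 Discussion

Efficient optimization of the structured marginal likelihood does not require a benign landscape. When the data come from the model, a polynomial-time algorithm can avoid the traps that chance creates. Theorem 2 also applies to Gaussian mixed models with independent random effects, after the fixed effects are projected out. Independent replicates are covered by taking the $V_j$ block diagonal.

The guarantee has limits. It locates the optimum up to the statistical error, not exactly. It is informative when $K\ll n$, so it says nothing useful about unstructured selection with $p\ge n$. The iteration bound is a polynomial of high degree, and we make no claim about practical speed. We do not know whether $1/\delta$ can be replaced by $\log(1/\delta)$, or whether a collapsed Gibbs sampler from a diffuse start has a similar guarantee.

## References

Abernethy, J., E. Hazan, and A. Rakhlin (2008). Competing in the dark: an efficient algorithm for bandit linear optimization. *COLT*.

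Anderson, T. W. (1973). Asymptotically efficient estimation of covariance matrices with linear structure. *Annals of Statistics* 1.

Arlot, S. and F. Bach (2009). Data-driven calibration of linear estimators with minimal penalties. arXiv:0909.1884.

Barnes, L. P., Y. Han, and A. Özgür (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR* 21.

Bellec, P. C. and D. Yang (2019). The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. arXiv:1905.12517.

Busbib, D. and A. Wiesel (2025). The optimization landscape of Carathéodory decomposition of Toeplitz covariances. arXiv:2511.01605.

Datta, J., N. Polson, and V. Sokolov (2025). Bayesian global-local regularization. arXiv:2512.13992.

Duan, L. L. (2026). Revisiting Bayesian variable selection via optimization. arXiv:2604.21009.

Dwork, C., V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth (2015). Preserving statistical validity in adaptive data analysis. *STOC*.

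Gross, E., M. Drton, and S. Petrović (2012). Maximum likelihood degree of variance component models. *Electronic Journal of Statistics* 6.

Ignatiadis, N. and P. Lolas (2020). σ-Ridge: group regularized ridge regression via empirical Bayes noise level cross-validation. Preprint.

Lee, Y. T. and A. Sidford (2019). Solving linear programs with $\sqrt{\text{rank}}$ linear system solves. arXiv:1910.08033.

Livingstone, S. and G. Zanella (2022). The Barker proposal: combining robustness and efficiency in gradient-based MCMC. *JRSS B* 84.

Ma, Z., D. Foster, and R. Stine (2015). Adaptive monotone shrinkage for regression. arXiv:1505.01743.

Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization*. Kluwer.

Nesterov, Y. and A. Nemirovskii (1994). *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM.

Russo, D. and J. Zou (2016). Controlling bias in adaptive data analysis using information theory. *AISTATS*.

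Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Annals of Statistics* 9.

Tipping, M. E. (2001). Sparse Bayesian learning and the relevance vector machine. *JMLR* 1.

Wipf, D. P. and B. D. Rao (2004). Sparse Bayesian learning for basis selection. *IEEE Transactions on Signal Processing* 52.

Zwiernik, P., C. Uhler, and D. Richards (2017). Maximum likelihood estimation for linear Gaussian covariance models. *JRSS B* 79.

## Appendix A: Proof

### A.1 Proof of Theorem 1

Let $M=2^m$. The design has $M$ rows indexed by $i\in\{0,1\}^m$ and $M$ further rows equal to zero. There is one group for each of the $2m$ half-cubes $H=\{i:i_k=0\}$ or $\{i:i_k=1\}$. For each $i\in H$, the group has a column equal to $\sqrt M$ times the $i$th coordinate vector.

Let $\gamma_H\in[1/(mM),1]$ be the reciprocal precision of group $H$. Then $C_D$ is diagonal, with entries $c_i=1+M\sum_{H\ni i}\gamma_H$ on the cube and $1$ elsewhere. At $D=I_p$ we have $c_i=c^\star:=1+mM$. Thus $y_i=\sigma\sqrt{c^\star}z_i$ on the cube, with independent standard normal $z_i$. Put $Q=y^\top C_D^{-1}y$ and $v=(2b_0+Q)/(2a_0+n)$. Differentiation gives
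$$
\frac{\partial f}{\partial\gamma_H}=\frac M2\sum_{i\in H}\Big(\frac1{c_i}-\frac{y_i^2}{vc_i^2}\Big). \tag{7}
$$

For a vertex $o$ of the cube, define $D_o$ by $\gamma_H=1/(mM)$ if $o\in H$, and $\gamma_H=1$ otherwise. Then $c_o=2$. A vertex $i$ at Hamming distance $h\ge1$ from $o$ has $1+Mh\le c_i\le2+Mh$. So $\beta_i=c^\star/c_i$ lies in $[1,m]$ for $i\ne o$.

By Hoeffding's inequality, all but a fraction $2\exp(-2m^{1/3})$ of the vertices have $|h-m/2|\le m^{2/3}$, and these have $\beta_i=2+o(1)$. Consequently, for $j=1,2$,
$$
\sum_{i\in H\setminus\{o\}}\beta_i^j=\{2^j+o(1)\}\frac M2,\qquad \sum_{i\in H\setminus\{o\}}\beta_i^jz_i^2=\{2^j+o(1)\}\frac M2 .
$$
The second estimate holds simultaneously for all $o$ and $H$ with probability tending to one. Indeed, the weights are at most $m^2$, so Bernstein's inequality and a union bound give deviations $O(m^2\sqrt{mM})$. It follows that at every $D_o$ we have $Q/\sigma^2=\{3+o(1)\}M$ and $v/\sigma^2=3/2+o(1)$.

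Each vertex independently has $y_i^2\le\sigma^2$ with probability of order $(mM)^{-1/2}$. Some vertex $o$ therefore does, with probability tending to one. Take $D^\dagger=D_o$. The terms $i\ne o$ of (7) sum to
$$
\frac M{2c^\star}\cdot\frac M2\Big\{2-\frac23\cdot4+o(1)\Big\}=-\{1+o(1)\}\frac M{6m}.
$$
If $o\in H$, the remaining term is at least $\{1/6-o(1)\}M$. Hence the derivative is strictly positive for every $\gamma_H$ at its lower bound, and strictly negative for every $\gamma_H$ at its upper bound. So $D^\dagger$ is a strict local minimum.

Finally, $Q/\sigma^2=\{2+o(1)\}M$ at $I_p$. Therefore
$$
f(D^\dagger)-f(I_p)=-\frac M2\log2+M\log\frac32+o(M)=\frac n4\log\frac98+o(n),
$$
which exceeds $n/40$ for large $m$. ∎

### A.2 Proof of Theorem 2

Here $C$ denotes universal constants, and the matrix norm $\|\cdot\|$ is the operator norm. The lower bound on $N$ ensures $\eta\le1$ and $\rho\le1/2$. Since $\log(1+\eta/24)\ge\eta/25$, we have $e_t=0$ for $t\ge N/2$.

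Both $R$ and $h_t$ are self-concordant. We use two facts about such a function and the local norm $\|\cdot\|_\gamma$ of its Hessian (Nesterov, 2004, Theorems 4.1.5 and 4.1.7).

- (S1) If $\|u\|_\gamma<1$, then $\gamma+u$ lies in the domain.
- (S2) The Bregman divergence of $\gamma+u$ from $\gamma$ is at least $\|u\|_\gamma-\log(1+\|u\|_\gamma)$.

Let $\varphi(x)=x-1-\log x$ and $\psi(x)=(x-1)^2/(x+1)$. Then
$$
\psi(x)\le\min\{(x-1)^2,\ |x-1|,\ 2\varphi(x)\}\quad(x>0),\qquad \varphi(x)\le6\ell\,\psi(x)\quad(x\ge1/\kappa). \tag{8}
$$
The bound $\psi\le2\varphi$ follows from $\varphi(x)\ge(x-1)^2/\{2\max(1,x)\}$. For the last bound, use $\varphi\le(x-1)^2/x\le3\psi$ when $x\ge1/2$. Otherwise use $\varphi\le\ell$ and $\psi\ge1/6$.

We keep the notation of Section 2.3, adding a subscript $t$ when needed. Put $\Psi_t=\Phi_t(\gamma^\star,\gamma^{(t)})$ and $\Delta_t=\operatorname{tr}\psi(B_t)$. The log-determinant part of $\Psi_t$ is $\operatorname{tr}\varphi(B_t)$, so $\Delta_t\le2\Psi_t$. For $t\ge N/2$, direct substitution gives
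$$
\Delta(\gamma^{(t)})=\Delta_t,\qquad\mathcal R(\gamma^{(t)})=\|Az\|^2,\qquad L(\gamma^{(t)})-L(\gamma^\star)=\operatorname{tr}\varphi(B)+\chi(A).
$$

**1. The corrected scores.**

**Lemma 1.** *The iteration for (3) converges to symmetric matrices with $G\preceq(4/\alpha)I$ and $\operatorname{tr}G\le4K$.*

*Proof.* Write $\gamma=\gamma^{(t)}$ and $P_j=\gamma_j\Sigma^{-1/2}V_j\Sigma^{-1/2}$, so that $\sum_jP_j\preceq I$. The matrix obtained by stacking the $P_j^{1/2}$ is a contraction. Hence $(\sum_jx_jP_j)^2\preceq\sum_jx_j^2P_j$ for real $x_j$.

If $\langle u,u\rangle_t\le1$, then (S1) for $R$ gives $\gamma\pm\sqrt\alpha\,u\ge0$, that is, $|u_j|/\gamma_j\le\alpha^{-1/2}$. Maximizing over such $u$ gives $\sum_k(u_{kj}/\gamma_j)^2\le1/\alpha$. Since $E_k=\sum_j(u_{kj}/\gamma_j)P_j$, we obtain $\sum_kE_k^2\preceq I/\alpha$. Also $\|E_k\|_F^2\le\langle u_k,u_k\rangle_t=1$.

For a tuple $Y=(Y_k)$, define the norm $|Y|=\|\sum_kY_k^\top Y_k\|^{1/2}$. For symmetric tuples $Y,Y'$ and a vector $x$,
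$$
\sum_k\Big\|\sum_lY_lE_kY_l'x\Big\|^2\le|Y|^2\sum_{k,l}\|E_kY'_lx\|^2\le|Y|^2|E|^2|Y'|^2\|x\|^2 .
$$
As $|E|\le\alpha^{-1/2}$, the map in (3) preserves the set of symmetric tuples with $|Y|\le2\alpha^{-1/2}$. Its Lipschitz constant there is at most $4\lambda/\alpha=1/16$. This proves convergence and $G\preceq(4/\alpha)I$.

For symmetric $M$, Cauchy–Schwarz gives $\sum_l\operatorname{tr}(MW_lE_kW_l)\le|W|^2\|M\|_F\|E_k\|_F$. Thus $\|W_k\|_F\le1+\lambda|W|^2\le2$, and $\operatorname{tr}G\le4K$. ∎

**2. One iteration.**

**Lemma 2.** *We have $\Psi_0\le1+\alpha\nu\ell$. If iteration $t$ draws $(k,s)$, then*
$$
\Psi_{t+1}\le\Psi_t-\rho sc_k+\rho^2+\frac\eta{12}\Delta_{t+1}. \tag{9}
$$

*Proof.* Optimality of $\gamma^{(0)}$ gives $\Psi_0\le h_0(\gamma^\star)-h_0(\gamma^{(0)})$. Since $1+e_0=n\kappa$, we have $\Sigma_0(\gamma^{(0)})\preceq(1+1/n)\Sigma_0(\gamma^\star)$. The first claim now follows from (2).

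The optimality condition for (4) and the three-point identity for Bregman divergences give
$$
\Phi_t(\gamma^\star,\gamma^{(t+1)})\le\Psi_t-\rho sc_k+\rho s\langle u_k,\gamma^{(t+1)}-\gamma^{(t)}\rangle_t-\Phi_t(\gamma^{(t+1)},\gamma^{(t)}).
$$
By (S2), the last two terms total at most
$$
\sup_{x\ge0}\{\rho x-x+\log(1+x)\}=-\rho-\log(1-\rho)\le\rho^2 .
$$

It remains to replace $\Phi_t$ by $\Phi_{t+1}$, which changes only the log-determinant part. Let $U=(e_t-e_{t+1})\bar V$. For $x\in[0,1]$, put
$$
S_x=\Sigma_{t+1}(\gamma^{(t+1)})+xU,\qquad S_x^\star=\Sigma_{t+1}(\gamma^\star)+xU,\qquad B_x=S_x^{-1/2}S_x^\star S_x^{-1/2}.
$$
Both $S_x$ and $S_x^\star$ dominate $(1+e_{t+1})\bar V$, and $e_t-e_{t+1}\le(\eta/24)(1+e_{t+1})$. So $\tilde U=S_x^{-1/2}US_x^{-1/2}$ satisfies both $\tilde U\preceq(\eta/24)I$ and $\tilde U\preceq(\eta/24)B_x$. Taking the trace in an eigenbasis of $B_x$, with eigenvalues $\beta_i$, gives
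$$
-\frac d{dx}\operatorname{tr}\varphi(B_x)=\operatorname{tr}\{\tilde U(B_x-2I+B_x^{-1})\}\le\frac\eta{24}\sum_i\frac{(\beta_i-1)^2}{\max(1,\beta_i)}\le\frac\eta{12}\operatorname{tr}\psi(B_x).
$$
Write $\operatorname{tr}\psi(B_x)$ in the form (6). The difference $S_x^\star-S_x$ is constant in $x$, and both inverses decrease. Hence $\operatorname{tr}\psi(B_x)\le\Delta_{t+1}$. Integrating over $x$ proves (9). ∎

**3. The information in the signs.** Set $\bar\Psi=C_1T^{3/2}(n+\nu)/\delta$ for a large universal $C_1$. Let $t_\dagger$ be the first $t$ with $\Psi_t>\bar\Psi$, or $N$ if there is no such $t<N$. This stopping time is used only in the analysis.

Call the sequence $\omega$ of pairs $(k,s)$ drawn before $t_\dagger$ the *record*. The iterate $\gamma^{(t)}$, the matrices $B_t$, $E_k$ and $W_k$, and the event $\{t<t_\dagger\}$ are all functions of the pairs drawn before iteration $t$. They depend on the data in no other way. For a process $Z_t$, write
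$$
\mathsf S[Z]=\eta\sum_{t<N}\mathbb E\big(Z_t\,1\{t<t_\dagger\}\big).
$$
Define
$$
\mathcal A=\mathsf S\big[\|Az\|^2\big],\qquad\mathcal I=T\mu+\lambda\,\mathsf S[J].
$$
These and all later expectations are finite, because there are finitely many records.

**Lemma 3.** *If the symmetric matrices $M_t$ are functions of the record, then*
$$
|\mathsf S[\chi(M)]|\le\big(\mathsf S\big[\|Mz\|^2\big]\,\mathcal I\big)^{1/2}.
$$

*Proof.* Write $y=\Sigma^{\star1/2}\zeta_1$ and $w=\bar V^{1/2}\zeta_2$, with $\zeta_2$ standard normal. Then $\zeta=(\zeta_1,\zeta_2)\sim\mathrm N(0,\Lambda)$ in $\mathbb R^{2n}$, and
$$
\mathbb E\|(I-\Lambda^{-1})\zeta\|^2=\operatorname{tr}(\Lambda+\Lambda^{-1}-2I)=\mu .
$$
We have $z_t=O_t\zeta$, where $O_t=B^{-1/2}\Sigma^{-1/2}\big[\Sigma^{\star1/2},\,(e_t\bar V)^{1/2}\big]$. This matrix is a function of the record and satisfies $O_tO_t^\top=I_n$.

The probability $P(\omega\mid\zeta)$ is a product of factors $\{1+s\sin(\varepsilon F_k)\}/(2K)$. For fixed $\omega$, each $F_k$ is a quadratic polynomial in $\zeta$, and
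$$
\|\nabla_\zeta F_k\|^2=4\,r^\top W_kBW_kr .
$$
So $P(\omega\mid\zeta)$ is smooth with polynomially bounded gradient. Being nonnegative, it has zero gradient wherever it vanishes.

Let $\xi=\nabla_\zeta\log P(\omega\mid\zeta)$. Given $\zeta$, this is a sum of martingale differences, one for each iteration before $t_\dagger$. Given also the past and $k$, the second moment of one difference is
$$
\frac{\varepsilon^2\cos^2(\varepsilon F_k)}{1-\sin^2(\varepsilon F_k)}\|\nabla_\zeta F_k\|^2=\varepsilon^2\|\nabla_\zeta F_k\|^2,
$$
or zero if the sign is deterministic. Averaging over $k$ gives at most $4\varepsilon^2J/K=4\eta J/\tau$.

Put $\bar\xi=\xi+(I-\Lambda^{-1})\zeta$. Since $\mathbb E(\xi\mid\zeta)=0$ and $4T/\tau=\lambda$,
$$
\mathbb E\|\bar\xi\|^2\le\mu+\frac4\tau\mathsf S[J]=\frac{\mathcal I}T .
$$
Let $\tilde M=O_t^\top M_tO_t\,1\{t<t_\dagger\}$. For each fixed $\omega$, apply Gaussian integration by parts to the vector field $\zeta\mapsto P(\omega\mid\zeta)\tilde M\zeta$, and sum over $\omega$. This gives
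$$
\mathbb E\big[(\tilde M\zeta)^\top\Lambda^{-1}\zeta\big]=\mathbb E\operatorname{tr}\tilde M+\mathbb E\big[(\tilde M\zeta)^\top\xi\big].
$$
Equivalently, $\mathbb E[\chi(M_t)1\{t<t_\dagger\}]=\mathbb E[(\tilde M\zeta)^\top\bar\xi]$. Now $\|\tilde M\zeta\|=\|M_tz_t\|1\{t<t_\dagger\}$. Multiply by $\eta$, sum over $t$, and apply Cauchy–Schwarz with $N\eta=T$. ∎

We apply Lemma 3 three times. Taking $M=A$, and then $M=\psi(B)$ together with (8), gives
$$
|\mathsf S[\chi(A)]|\le\tfrac12(\mathcal A+\mathcal I),\qquad \mathsf S[\Delta]\le\mathcal A+\sqrt{\mathcal A\mathcal I}\le\tfrac32(\mathcal A+\mathcal I). \tag{10}
$$

Next take $M=G$, and put $g=\mathsf S[z^\top Gz]$. Lemma 1 gives $g\le4KT+(4g\mathcal I/\alpha)^{1/2}$, so $g\le8KT+4\mathcal I/\alpha$. Moreover $\|r-z\|=\|(B^{1/2}-I)z\|\le\|Az\|$, so $r^\top Gr\le2z^\top Gz+(8/\alpha)\|Az\|^2$. With $\lambda=\alpha/64$, this yields
$$
\lambda\,\mathsf S[r^\top Gr]\le\tfrac14\alpha KT+\tfrac18(\mathcal A+\mathcal I). \tag{11}
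$$

Insert (10), (11) and $\lambda\mathsf S[J]=\mathcal I-T\mu$ into (5):
$$
\mathsf S\Big[\sum_kc_kF_k\Big]\ge\tfrac38(\mathcal A+\mathcal I)-T\mu-\tfrac14\alpha KT. \tag{12}
$$

**4. Summing over iterations.** We have $\rho\varepsilon/K=\eta$, $\rho^2=\eta K\tau$ and $|\sin x-x|\le|x|^3/6$. Given $\zeta$ and the past, the mean of $-\rho sc_k+\rho^2$ is therefore at most
$$
\eta\Big\{-\sum_kc_kF_k+K\tau+\frac{\varepsilon^2}6\sum_k|c_k||F_k|^3\Big\}.
$$

To bound the cubic term, note that (S2) gives $\|A\|_F\le\|c\|\le2\bar\Psi+1$ on $\{t<t_\dagger\}$. Hence $|F_k|\le C\bar\Psi(\|\zeta\|^2+n)$ on that event. Also $\operatorname{tr}\Lambda\le4n+\mu\le5n$, so $\mathbb E\|\zeta\|^6\le Cn^3$. Since $\varepsilon^2\le K\sqrt T/N$, the cubic terms contribute in total at most
$$
CK^{3/2}T^{3/2}\bar\Psi^4n^3/N\le C\bar\Psi^6n^3/N\le1 .
$$

Sum (9) over $t<t_\dagger$ and take expectations. The terms $\eta\Delta_{t+1}/12$ contribute at most $\mathsf S[\Delta]/12+\mathbb E\Psi_{t_\dagger}/6$, because $\Delta_{t_\dagger}\le2\Psi_{t_\dagger}$. Using (10) and (12), we obtain
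$$
\tfrac56\mathbb E\Psi_{t_\dagger}+\tfrac14(\mathcal A+\mathcal I)\le\Psi_0+T\mu+\tfrac14\alpha KT+\tau KT+1\le CT\mathcal E, \tag{13}
$$
where $\mathcal E=\nu\sqrt\ell+\mu$.

By Markov's inequality and the choice of $C_1$, $\Pr(t_\dagger<N)\le\delta/3$. By (10) and (13),
$$
\mathbb E\big[\{\Delta(\hat\gamma)+\mathcal R(\hat\gamma)\}1\{\hat t<t_\dagger\}\big]\le\frac2T\big(\mathsf S[\Delta]+\mathcal A\big)\le C\mathcal E. \tag{14}
$$
Similarly, (8) and Lemma 3 with $M_t=A_t1\{t\ge N/2\}$ give
$$
\mathbb E\big[\{L(\hat\gamma)-L(\gamma^\star)\}1\{\hat t<t_\dagger\}\big]\le\frac2T\big(6\ell\,\mathsf S[\Delta]+\sqrt{\mathcal A\mathcal I}\big)\le C\ell\mathcal E. \tag{15}
$$

**5. Comparison with the global optimum.** Let $p_\gamma$ be the density of $\mathrm N(0,\Sigma(\gamma))$. By a volume argument in $\mathcal L$, the set $\mathcal G$ has a $(1/n)$-net in the sup norm with at most $(1+2n\kappa)^K\le e^{K\ell}$ points.

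Add $1/n$ to every coordinate of each net point. Every $\gamma\in\mathcal G$ then has a shifted point $\gamma'$ with $\gamma\le\gamma'\le(1+2/n)\gamma$. This implies $p_\gamma\le e\,p_{\gamma'}$ everywhere. Consequently,
$$
\int\sup_{\gamma\in\mathcal G}p_\gamma(y)\,dy\le e^{1+K\ell}. \tag{16}
$$
Let $p^\circ$ be the true density. Jensen's inequality and (16) give $\mathbb E\log(\sup_\gamma p_\gamma/p^\circ)\le1+K\ell$. Also $2\,\mathbb E\log(p^\circ/p_{\gamma^\star})\le\mu$, since $\mu/2$ is the sum of the two Kullback–Leibler divergences between these laws. Hence
$$
\mathbb E\{L(\gamma^\star)-\min_{\mathcal G}L\}\le2+2K\ell+\mu .
$$

Together with (15), this shows that the nonnegative variable $\{L(\hat\gamma)-\min_{\mathcal G}L\}1\{\hat t<t_\dagger\}$ has mean at most $C\ell\mathcal E$. Apply Markov's inequality at level $\delta/3$ to this variable and to the one in (14). Since $\Pr(t_\dagger<N)\le\delta/3$, the theorem follows. ∎

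### A.3 Proof of Theorem 3

(i) Constants may depend on $a_0$. Since $b_0/\sigma^2$ has a $\mathrm{Gamma}(a_0,1)$ law, we can choose an interval $[v_-,v_+]$ with three properties:

- it contains $\sigma^2$ with probability at least $1-\delta/3$;
- $\log(v_+/v_-)\le C\log(3/\delta)$;
- the prior density of $\log\sigma^2$ is at least $(\delta/3)^C$ on $[\log v_-,\,1+\log v_+]$.

Take $V_0=0$, use the components $I_n,x_1x_1^\top,\dots,x_px_p^\top$, where $x_j$ is the $j$th column of $X$, and let
$$
\mathcal G=\{(v,v/d_1,\dots,v/d_p):v\in[v_-,v_+],\ D\in\mathcal D\}.
$$
This set is compact and convex, and it lies in a subspace of dimension $K+1$. After rescaling coordinates it fits Section 2.2 with $\kappa=bv_+/(av_-)$, so $\ell\le C\ell_\delta$.

Condition on a value $\sigma^2\in[v_-,v_+]$, and let $p_{v,D}$ be the density of $\mathrm N(0,vC_D)$. Theorem 2 with $\mu=0$ returns $(\hat v,\hat D)$ such that, with probability at least $1-\delta/3$,
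$$
-\log p_{\hat v,\hat D}(y)\le-\log p_{\sigma^2,D^\star}(y)+C\nu\ell_\delta^{3/2}/\delta .
$$
For $v\in[\hat v,e^{1/n}\hat v]$ we have $p_{v,\hat D}\ge e^{-1/2}p_{\hat v,\hat D}$. This interval has prior mass at least $(\delta/3)^C/n$. Therefore
$$
f(\hat D)\le-\log p_{\hat v,\hat D}(y)+C\ell_\delta .
$$
Next apply (16) for each fixed $v$, and integrate over the prior of $v$. This gives $\int\sup_{\mathcal D}p(y\mid D)\,dy\le e^{1+K\ell_\delta}$. By Markov's inequality, with probability at least $1-\delta/3$,
$$
\min_{\mathcal D}f\ge-\log p_{\sigma^2,D^\star}(y)-1-K\ell_\delta-\log(3/\delta).
$$
The last three displays prove (i).

(ii) Take $V_0=\sigma^2I_n$, $V_j=\sigma^2x_jx_j^\top/b$ and $\gamma_j=b/d_j\in[1,b/a]$. The Woodbury identity gives $X\hat\theta(D)=y-\sigma^2\Sigma(\gamma)^{-1}y$. Since $\Sigma^\star\succeq\sigma^2I$, the squared distance in (ii) is at most $\sigma^2\mathcal R(\hat\gamma)$. Apply Theorem 2 with $\mu=0$.

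(iii) Draw the $d_j^\star$ independently and uniformly from $\{1,2\}$. Given $y$ and any randomness used by the estimator, they remain independent.

Suppose that $1\le|y_j|\le2$. Both values of $d_j^\star$ then have posterior probability bounded below by a universal constant. The two corresponding values of $\hat\theta_j(D^\star)=y_j/(1+d_j^\star)$ differ by at least $1/6$. The estimator therefore errs by at least $1/12$ in coordinate $j$ with conditional probability bounded below, independently across such $j$.

Apply Hoeffding's inequality to the number of these coordinates, and then to the number of errors among them. This proves the claim on average over $D^\star$, and hence for some $D^\star$. ∎

*Remark.* Several ingredients come from earlier work.

- For an iterate independent of the data, the first two terms of (5) have mean $\|A\|_F^2$. This is the population identity used by Busbib and Wiesel (2025).
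- Mirror steps along the axes of a self-concordant Hessian follow Abernethy et al. (2008). Choosing the sign of a step from the score resembles the Barker proposal (Livingstone and Zanella, 2022).
- Limiting the bias of adaptive choices by limiting information is the principle of Dwork et al. (2015) and Russo and Zou (2016). Lemma 3 implements it with the identity of Stein (1981) and the chain rule for Fisher information, as used by Barnes et al. (2020).

The new step is the self-consistent correction (3). It makes the information term appear in the drift, which removes the need for any bound on the conditioning of the problem.
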